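\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newcommand{\Sph}{\mathcal S^{k-1}}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\oP}{o_{\rm P}(1)}
\newcommand{\cqfd}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\large\bf A DIRECT PROOF OF THE OPTIMALITY OF\\[1mm]
\emph{R}-ESTIMATORS OF A SPHERICAL LOCATION}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
We give an elementary proof that the one-step $R$-estimators of Ley, Swan,
Thiam and Verdebout are asymptotically normal under rotational symmetry and
efficient at a chosen density. All probabilities are computed under the true
distribution. The normal limit is obtained without likelihood ratios,
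contiguity, H\'ajek's representation theorem or finite Fisher information.
The same estimate proves the consistency of the line search for the
cross-information, which the original paper obtains by reference. This holds
for every continuous score function if the search is discretized, and for
every score function with a logarithmic modulus of continuity if it is not.
An example shows that, for the undiscretized search, continuity alone is not
enough.
\end{quotation}

\section{Introduction}

Measurements of a direction, such as the orientation of the magnetization of a
rock, are modelled as random points $X$ of the unit sphere $\Sph$ of
$\mathbb R^k$, $k\ge2$. The law of $X$ is \emph{rotationally symmetric} about
$v\in\Sph$ if it is preserved by all orthogonal maps fixing $v$. Inference on
the centre of symmetry is based on the cosine $X'v$ and on the sign
\[
S_v(x):=\frac{x-(x'v)v}{\|x-(x'v)v\|},\qquad S_v(\pm v):=0 .
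\]
Applying to $X$ an independent uniformly distributed orthogonal map fixing $v$
changes neither its law nor its cosine, and makes its sign uniform among the
unit vectors orthogonal to $v$. This gives the classical identities
(Watson (1983))
\begin{equation}\label{sym}
\E[S_v(X)\mid X'v]=0,\qquad
\E[S_v(X)S_v(X)'\mid X'v]=\frac{I_k-vv'}{k-1}.
\end{equation}

Rank methods for this model were initiated by Neeman and Chang (2001) and Tsai
and Sen (2007). Ley, Swan, Thiam and Verdebout (2013), hereafter LSTV, combined
the signs and the ranks of the cosines with the one-step method of Hallin, Oja
and Paindaveine (2006). Their main result (Proposition~3.2 there) is that the
resulting $R$-estimators are asymptotically normal under every angular function
and efficient under a prescribed one.

Their proof first establishes uniform local asymptotic normality (ULAN) in
spherical coordinates, and transfers it to the sphere by a lemma of Hallin,
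Paindaveine and Verdebout (2010). It then derives the asymptotic linearity of
the rank statistic from H\'ajek's representation theorem, contiguity and Le
Cam's third lemma. We know of no other proof. The later tests of Paindaveine
and Verdebout (2015) and Ley, Swan and Verdebout (2017) start from this ULAN
result, and the general linearity theorem of Hallin, van den Akker and Werker
(2015) also belongs to the theory of likelihood expansions.

Our aim is to obtain the result directly. We use one observation twice: if a
bounded function $\psi$ has mean zero under the density $p_v$ centred at $v$,
then its mean under the true density $p_\theta$ is
$\int\psi\,(p_\theta-p_v)$. The first use gives the slope of the rank
statistic. The second shows that, given the cosines at a slightly wrong centre
$v$, the signs are still centred up to $O(\|v-\theta\|)$ on average. Since the
ranks are functions of these cosines, they can then be removed without any
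change of measure. The only regularity needed is the differentiability of
$v\mapsto p_v$ in $L^1$. The only probabilistic tools are the central limit
theorem, the root-$n$ rate of the empirical distribution function and
Bernstein's inequality. Le Cam's theory serves only to identify the efficiency
bound.

Several ingredients have well-known ancestors. Conditioning on the ranked
variables is the idea behind H\'ajek's theorem (H\'ajek and \v Sid\'ak (1967)),
where it is done at the true centre. The computation of the slope is the usual
differentiation of an unbiased estimating equation (Godambe (1960)). Splitting
the rank-free statistic into a mean and a fluctuation is as in LSTV, and
Lemma~\ref{diff} adapts to rotations the standard argument for translations
(H\'ajek (1972)). On the real line and for monotone scores, uniform asymptotic
linearity goes back to Jure\v ckov\'a (1969), and Koul (2002) obtains it by
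empirical process methods without finite Fisher information.

Two points in the original statement need care. First, the cross-information
$\J_k(K,g)$ has to be positive, since LSTV divide by it and estimate its inverse
by a search over positive numbers. This is automatic for nonzero nonnegative
scores. Second, LSTV refer for the consistency of that search to Hallin, Oja and
Paindaveine (2006), whose search is discretized, but they display it without
discretization. We treat both versions. The discretized one is proved for all
continuous scores. The undiscretized one is proved under a condition weaker
than H\"older continuity, and is shown to be false for some continuous score.

Section~\ref{model} describes the model. Section~\ref{est} constructs the
estimators and establishes the main result, Proposition~\ref{main}.
Section~\ref{disc} presents the counterexample, on which nothing else depends.
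The proofs not given in the text are in the Appendix.

\section{Spherical model and differentiability}\label{model}

We keep the assumptions of LSTV and their lettering, and absorb the normalizing
constant into the angular function.

\medskip
{\sc Assumption A.} The observations $X_1,\dots,X_n$ are i.i.d.\ with density
$p_\theta(x):=g(x'\theta)$ with respect to surface measure $\sigma$. Here
$\theta\in\Sph$, and the \emph{angular function} $g:[-1,1]\to[0,\infty)$ is
absolutely continuous and strictly increasing.
\medskip

Unless stated otherwise, $\PP$ and $\E$ refer to this law, and $v,w$ denote
points of $\Sph$. Put $\Pi:=I_k-\theta\theta'$. The cosine $X'\theta$ has
density $c_kg(t)(1-t^2)^{(k-3)/2}$, so its distribution function $G$ is
continuous and strictly increasing on $[-1,1]$. Define
\[
U_v(x):=G(x'v),\qquad
K_g(G(t)):=\frac{\dot g(t)}{g(t)}\sqrt{1-t^2},\qquad
\ell_v:=K_g(U_v)\,S_v .
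\]
Then $U_\theta(X)$ is uniform on $[0,1]$ and
$\ell_\theta(x)p_\theta(x)=\dot g(x'\theta)\Pi x$. Moreover $K_g\ge0$ and
\[
\E\|\ell_\theta(X)\|=\int_0^1K_g
=c_k\int_{-1}^1\dot g(t)(1-t^2)^{(k-2)/2}\,dt<\infty .
\]
Square integrability will matter only for efficiency.

\medskip
{\sc Assumption B.} $\J_k(g):=\int_0^1K_g^2<\infty$.

\begin{Lem}\label{diff}
Let $q\in\{1,2\}$, let $u$ be absolutely continuous on $[-1,1]$, and suppose
that $\xi(x):=\dot u(x'\theta)\Pi x$ belongs to $L^q(\sigma)$. Then, as
$v\to\theta$,
\[
\big\|u(x'v)-u(x'\theta)-(v-\theta)'\xi(x)\big\|_{L^q(\sigma)}
=o(\|v-\theta\|).
\]
\end{Lem}

With $q=1$ and $u=g$ we obtain, under Assumption A alone,
\begin{equation}\label{L1}
\int\big|p_v-p_\theta-(v-\theta)'\ell_\theta\,p_\theta\big|\,d\sigma
=o(\|v-\theta\|).
\end{equation}
This is all that asymptotic normality requires. Under Assumption B we may also
take $q=2$ and $u=\sqrt g$. This function is absolutely continuous, being
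continuous, monotone, and absolutely continuous away from $-1$. Hence
\begin{equation}\label{L2}
\int\big(\sqrt{p_v}-\sqrt{p_\theta}
-\tfrac12(v-\theta)'\ell_\theta\sqrt{p_\theta}\big)^2d\sigma
=o(\|v-\theta\|^2).
\end{equation}
A point $v$ near $\theta$ is determined by $\Pi v\in\theta^\perp$, and
$(v-\theta)'\ell_\theta=(\Pi v)'\ell_\theta$. Thus \eqref{L2} is ordinary
differentiability in quadratic mean with respect to $\Pi v$. The score is
$\ell_\theta$ and, by \eqref{sym}, the information is
$\Gamma_g:=\J_k(g)\Pi/(k-1)$.

We shall not use ULAN, but it follows at once. Indeed \eqref{L2} implies local
asymptotic normality at $\theta$ (van der Vaart (1998), Theorem~7.2). A moving
centre $\theta_n\to\theta$ is reduced to this case by applying to the sample
rotations $O_n\to I_k$ with $O_n\theta_n=\theta$, since
$\ell_\theta(O_nx)=O_n\ell_{\theta_n}(x)$.

\section{Rank-based estimation: normality and efficiency}\label{est}

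Write $B_n=B_n(M):=\{v\in\Sph:\|v-\theta\|\le Mn^{-1/2}\}$. The estimators are
built from a preliminary estimator $\hat\theta\in\Sph$ and a score function $K$.

\medskip
{\sc Assumption C.} (i) $\hat\theta-\theta=O_{\rm P}(n^{-1/2})$. (ii) For each
$M$, the set $\Theta_n$ of possible values of $\hat\theta$ in $B_n(M)$ has
cardinality bounded in $n$.

\medskip
{\sc Assumption D.} $K:[0,1]\to\mathbb R$ is continuous.
\medskip

Put
\[
\J_k(K):=\int_0^1K^2,\qquad
\J=\J_k(K,g):=\int_0^1KK_g,\qquad
\gamma:=\frac{\J}{k-1}.
\]
As $g$ is strictly increasing, $K_g$ has a positive integral over every
interval. So $\J>0$ whenever $K\ge0$ and $K\not\equiv0$, and in particular
when $K=K_f$ for an angular function $f$.

\subsection{Asymptotic linearity of the rank-based central sequence}

Let $R_i(v):=\#\{j:X_j'v\le X_i'v\}$ and $\psi_v:=K(U_v)S_v$, and set
\[
\Delta_n(v):=n^{-1/2}\sum_{i=1}^nK\Big(\frac{R_i(v)}{n+1}\Big)S_v(X_i),
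\qquad
Z_n:=n^{-1/2}\sum_{i=1}^n\psi_\theta(X_i).
\]
By \eqref{sym} and the central limit theorem,
\begin{equation}\label{clt}
Z_n\stackrel{\mathcal L}{\longrightarrow}
\mathcal N\Big(0,\frac{\J_k(K)}{k-1}\,\Pi\Big).
\end{equation}
We measure the continuity of $K$ by
\[
\omega_n:=n^{-1/4}+\sup\{|K(a)-K(b)|:|a-b|\le n^{-1/4}\}.
\]
Assumption D says that $\omega_n\to0$. For the undiscretized search we shall
use the stronger condition
\begin{equation}\label{log}
\omega_n^2\log n\to0 .
\end{equation}
It holds when the modulus of continuity of $K$ at $\delta$ is
$o(|\log\delta|^{-1/2})$, hence for every H\"older continuous $K$.

\begin{Prop}\label{lin}
Let Assumptions A and D hold, fix $M$, and put
\[
r_n(v):=\Delta_n(v)-Z_n+\gamma\,n^{1/2}(v-\theta).
\]
\begin{itemize}
\item[(i)] If $V_n\subset B_n$ are nonrandom finite sets with
$\omega_n^2\log|V_n|\to0$, then $\max_{v\in V_n}\|r_n(v)\|=\oP$.
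\item[(ii)] If \eqref{log} holds, then $\sup_{v\in B_n}\|r_n(v)\|=\oP$.
\end{itemize}
\end{Prop}

\subsection{Properties of the $R$-estimators}

Let Assumptions A, C and D hold, with $\J\ne0$. Put
$\hat\Delta:=\Delta_n(\hat\theta)$ and
\[
\hat\theta(\beta):=
\frac{\hat\theta+n^{-1/2}\beta(k-1)\hat\Delta}
{\|\hat\theta+n^{-1/2}\beta(k-1)\hat\Delta\|}.
\]
The one-step $R$-estimator is $\hat\theta_K:=\hat\theta(1/\hat\J)$, where
$\hat\J$ is a consistent estimator of $\J$.

Apply Proposition~\ref{lin}(i) to $V_n=\Theta_n\cup\{\theta\}$. Since
$\limsup_n\PP(\hat\theta\notin B_n(M))\to0$ as $M\to\infty$, we get
\begin{equation}\label{plug}
\hat\Delta=Z_n-\gamma\,n^{1/2}(\hat\theta-\theta)+\oP=O_{\rm P}(1).
\end{equation}
As $\hat\Delta$ is orthogonal to $\hat\theta$, the denominator of
$\hat\theta(\beta)$ is $1+O_{\rm P}(n^{-1})$. Therefore, uniformly over bounded
sets of $\beta$,
\begin{equation}\label{step}
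n^{1/2}(\hat\theta(\beta)-\theta)
=n^{1/2}(\hat\theta-\theta)+\beta(k-1)\hat\Delta+\oP .
\end{equation}
For $\beta=1/\hat\J$ we have $\beta(k-1)=\gamma^{-1}+\oP$. Substituting
\eqref{plug} into \eqref{step} then cancels the preliminary estimator:
\begin{equation}\label{rep}
n^{1/2}(\hat\theta_K-\theta)=\gamma^{-1}Z_n+\oP .
\end{equation}

It remains to estimate $\J$, which we now suppose positive. LSTV use the line
search of Hallin, Oja and Paindaveine (2006); see also Cassart, Hallin and
Paindaveine (2010). To discretize it, fix a maximal
$\omega_nn^{-1/2}$-separated subset of $\Sph$, and let $v_\#$ be the point of
this grid nearest to $v$, ties being broken by a fixed order. The grid depends
on neither $\theta$ nor $g$. The two versions of the search are
\[
\hat\beta_\#:=\inf\{\beta>0:\hat\Delta'\Delta_n(\hat\theta(\beta)_\#)<0\},
\qquad
\hat\beta:=\inf\{\beta>0:\hat\Delta'\Delta_n(\hat\theta(\beta))<0\}.
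\]
Rounding moves a point by at most $\omega_nn^{-1/2}=o(n^{-1/2})$. By comparison
of volumes, the grid has at most $(1+2M/\omega_n)^k$ points in $B_n(M)$, so
Proposition~\ref{lin}(i) applies to them for every $M$. Together with
\eqref{plug} and \eqref{step}, this gives, uniformly over bounded sets of
$\beta$,
\begin{equation}\label{line}
\Delta_n(\hat\theta(\beta)_\#)
=Z_n-\gamma\,n^{1/2}(\hat\theta(\beta)-\theta)+\oP
=(1-\beta\J)\hat\Delta+\oP .
\end{equation}
Next, $1/\|\hat\Delta\|=O_{\rm P}(1)$. Indeed, by \eqref{plug},
\[
\PP(\|\hat\Delta\|\le\delta)\le\PP(\hat\theta\notin B_n(M))
+|\Theta_n|\sup_z\PP(\|Z_n-z\|\le2\delta)+o(1).
\]
The upper limit of the supremum is $O(\delta)$, because for a unit vector
$e\perp\theta$ the distribution function of $e'Z_n$ converges uniformly to a
nondegenerate normal one. It suffices to take $M$ large and then $\delta$
small. Consequently \eqref{line} yields
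\begin{equation}\label{ratio}
\hat\Delta'\Delta_n(\hat\theta(\beta)_\#)/\|\hat\Delta\|^2=1-\beta\J+\oP,
\end{equation}
again uniformly over bounded sets. For $0<\varepsilon<1$, with probability
tending to one, the left side is positive on $[0,(1-\varepsilon)/\J]$ and
negative at $(1+\varepsilon)/\J$. Hence $\hat\beta_\#\to1/\J$ in probability.
Under \eqref{log}, Proposition~\ref{lin}(ii) gives \eqref{line} and
\eqref{ratio} without rounding, so that $\hat\beta\to1/\J$ too.

In view of \eqref{clt} and \eqref{rep}, we have proved parts (i) and (iii) of
the main result.

\begin{Prop}\label{main}
Let Assumptions A, C and D hold, and let $\hat\J$ be any consistent estimator
of $\J_k(K,g)\neq0$.
\begin{itemize}
\item[(i)] The sequence $n^{1/2}(\hat\theta_K-\theta)$ converges in law to the
centred normal distribution with covariance matrix
\[
(k-1)\frac{\J_k(K)}{\J_k^2(K,g)}\,(I_k-\theta\theta').
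\]
\item[(ii)] If $K=K_f$ for an angular function $f$, then $\hat\theta_K$ is
semiparametrically efficient at $g=f$.
\item[(iii)] If $\J_k(K,g)>0$, one may take $\hat\J=1/\hat\beta_\#$. If
\eqref{log} also holds, one may take $\hat\J=1/\hat\beta$.
\end{itemize}
\end{Prop}

We turn to part (ii). Recall that the efficient score is the score minus its
projection on the closed span of the nuisance scores, and that its covariance
is the efficient information. An estimator is efficient if and only if it is
asymptotically linear, with influence function equal to the inverse efficient
information times the efficient score (van der Vaart (1998), Lemmas~25.23
and~25.25).

Let $g=f$ and $K=K_f$. Assumption D then implies Assumption B, so by \eqref{L2}
the score for location is $\ell_\theta$. A nuisance score comes from varying the
angular function with $\theta$ fixed. The corresponding difference quotients of
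root densities are functions of $x'\theta$, hence so is that score. By
\eqref{sym} it is orthogonal to $\ell_\theta$. The efficient score is therefore
$\ell_\theta$, and the efficient information is $\Gamma_f$. Finally,
$\psi_\theta=\ell_\theta$ and $\gamma=\J_k(f)/(k-1)$, so \eqref{rep} reads
\[
n^{1/2}(\hat\theta_K-\theta)
=\Gamma_f^-\,n^{-1/2}\sum_{i=1}^n\ell_\theta(X_i)+\oP,
\]
where $\Gamma_f^-$ is the inverse of $\Gamma_f$ on $\theta^\perp$. This proves
(ii). It also shows that $\hat\theta_K$ attains the bound of the model in which
$f$ is known.

\section{The role of discretization}\label{disc}

Assumption C(ii) discretizes the starting point of the search, but $\hat\beta$
depends on $\Delta_n$ along a whole arc. If $K$ is very rough, the search can
stop at a spurious change of sign. For this reason \eqref{log} cannot simply be
deleted from Proposition~\ref{main}(iii).

\begin{Prop}\label{counter}
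Let $k=2$, let $g(t)$ be proportional to $e^t$, and fix $\theta$. There is a
continuous $K>0$ such that, for every $\hat\theta$ satisfying Assumption C, the
sequence $n^{1/2}(\hat\theta(\hat\beta)-\theta)$ does not converge to the normal
law of Proposition~\ref{main}(i).
\end{Prop}

In this example Assumptions A to D all hold and $\J_k(K,g)>0$. A statement
covering all continuous scores therefore has to use another estimator of the
cross-information, such as $1/\hat\beta_\#$.

\appendix
\section{Proofs}

\noindent{\bf Proof of Lemma \ref{diff}.}
Write $v=\theta\cos\varepsilon+e\sin\varepsilon$, with $e\perp\theta$ a unit
vector and $\varepsilon\in[0,\pi]$. Let $O_s$ be the rotation through the angle
$s$ from $\theta$ towards $e$, and put $\zeta:=e'\xi$. For almost every $x$, the
map $s\mapsto x'O_s\theta$ is smooth and piecewise strictly monotone. So
$s\mapsto u(x'O_s\theta)$ is absolutely continuous, with derivative
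$\dot u(x'O_s\theta)\,x'O_se=\zeta(O_s'x)$. By Minkowski's inequality,
\[
\|u(x'v)-u(x'\theta)-\varepsilon\zeta(x)\|_{L^q}
\le\int_0^\varepsilon\|\zeta\circ O_s'-\zeta\|_{L^q}\,ds .
\]
The right side does not depend on $e$, by symmetry. It is $o(\varepsilon)$
because rotations act continuously on $L^q(\sigma)$. The lemma follows, since
$(v-\theta)'\xi=\zeta\sin\varepsilon$ and $\|v-\theta\|\sim\varepsilon$.
\cqfd

\noindent{\bf Proof of Proposition \ref{lin}(i).}
Throughout, $n$ is large and $C$ denotes constants depending only on $k,g,K,M$.
Let $\rho_v(x):=\arccos(x'v)$ be the geodesic distance from $x$ to $v$. The
triangle inequality and the bound
$\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$ give
\begin{equation}\label{geo}
|\rho_v-\rho_w|\le2\|v-w\|,\qquad
\|S_v-S_w\|\le4\|v-w\|/\sin\rho_v .
\end{equation}
Since $p_\theta$ is bounded, $\rho_v(X)$ has a density bounded by $C$ for every
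$v$. In particular $G\circ\cos$ is Lipschitz. Hence, for $v\in B_n$,
\begin{equation}\label{close}
\sup_x|U_v-U_\theta|\le Cn^{-1/2},\qquad
\E\|S_v-S_\theta\|^2\le C\int_0^\pi\min\Big(1,\frac1{n\sin^2\rho}\Big)d\rho
\le Cn^{-1/2}.
\end{equation}

Bernstein's inequality states that independent centred real variables $Y_i$,
bounded by $b$ and with variances at most $s^2$, satisfy
\[
\PP\Big(\Big|n^{-1/2}\sum_{i=1}^nY_i\Big|>\varepsilon\Big)
\le2\exp\Big(-\frac{\varepsilon^2}{2s^2+\frac23b\varepsilon n^{-1/2}}\Big).
\]
Apply it to each coordinate and use $n^{-1/2}\le\omega_n^2$. For independent
vectors with $\|Y_i\|\le C$ and $\E\|Y_i\|^2\le C\omega_n^2$, we get
\begin{equation}\label{bern}
\PP\Big(\Big\|n^{-1/2}\sum_{i=1}^n(Y_i-\E Y_i)\Big\|>\varepsilon\Big)
\le2k\exp(-c/\omega_n^2)=o(1/|V_n|),
\end{equation}
where $c=c(\varepsilon,C,k)>0$. By the union bound, such sums are $\oP$
uniformly over $v\in V_n$.

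\smallskip
\emph{(a) The mean.} By \eqref{sym}, $\int\psi_vp_v\,d\sigma=0$. As
$v\to\theta$, the functions $\psi_v$ are uniformly bounded and converge to
$\psi_\theta$ outside $\pm\theta$. So \eqref{L1} and dominated convergence give
\[
\E\psi_v=\int\psi_v\,(p_\theta-p_v)\,d\sigma
=-\E[\psi_\theta\ell_\theta'](v-\theta)+o(\|v-\theta\|).
\]
Here $\E[\psi_\theta\ell_\theta']=\gamma\Pi$ by \eqref{sym}, and
$\theta'(v-\theta)=-\|v-\theta\|^2/2$. Thus
$n^{1/2}\E\psi_v=-\gamma n^{1/2}(v-\theta)+o(1)$, uniformly on $B_n$.

\smallskip
\emph{(b) The fluctuation.} Let $Y_i=\psi_v(X_i)-\psi_\theta(X_i)$, so that
$\E Y_i=\E\psi_v$. By \eqref{close},
$\|Y_i\|\le\omega_n+C\|S_v(X_i)-S_\theta(X_i)\|$ and
$\E\|Y_i\|^2\le C\omega_n^2$. From \eqref{bern} and (a) we obtain, uniformly on
$V_n$,
\begin{equation}\label{iid}
n^{-1/2}\sum_i\psi_v(X_i)=Z_n-\gamma\,n^{1/2}(v-\theta)+\oP .
\end{equation}

\emph{(c) The ranks.} Suppressing the dependence on $v$, put
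\[
d_i:=K\Big(\frac{R_i(v)}{n+1}\Big)-K(U_v(X_i)),\qquad
m_i:=\E[S_v(X_i)\mid X_i'v].
\]
Then $\Delta_n(v)$ exceeds the left side of \eqref{iid} by
\begin{equation}\label{split}
n^{-1/2}\sum_id_i\,(S_v(X_i)-m_i)+n^{-1/2}\sum_id_im_i ,
\end{equation}
and we must show that both terms are $\oP$ uniformly on $V_n$.

Let $H_n$ be the empirical distribution function of the uniform variables
$U_\theta(X_j)$. By \eqref{close}, $R_i(v)/n$ lies between the two values
$H_n(U_v(X_i)\pm Cn^{-1/2})$. Also
$\sup_{0\le u\le1}|H_n(u)-u|=O_{\rm P}(n^{-1/2})$. Hence, with probability
tending to one, the events $\Omega_v:=\{\max_i|d_i|\le\omega_n\}$ hold for all
$v\in B_n$ at once.

Fix $v$ and condition on $X_1'v,\dots,X_n'v$. This determines the $d_i$ and
$\Omega_v$, and leaves the signs independent with means $m_i$. On $\Omega_v$,
inequality \eqref{bern} applies conditionally to $Y_i=d_iS_v(X_i)$. So the
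probability that $\Omega_v$ holds and the first term of \eqref{split} has norm
above $\varepsilon$ is $o(1/|V_n|)$, uniformly in $v$. This settles the first
term.

For the second, write $m_1/\|m_1\|=a(X_1'v)$, with $0/0=0$. By \eqref{sym}, the
function $a(x'v)'S_v(x)$ has mean zero under $p_v$, and it is bounded by one.
Therefore, by \eqref{L1},
\[
\E\|m_1\|=\int a(x'v)'S_v(x)\,(p_\theta-p_v)(x)\,d\sigma(x)
\le\int|p_\theta-p_v|\,d\sigma\le Cn^{-1/2}.
\]
Since $\|m_i\|^2\le\|m_i\|\le1$, inequality \eqref{bern} applies to
$Y_i=\|m_i\|$. It gives $n^{-1/2}\sum_i\|m_i\|\le C+\oP$ uniformly on $V_n$. On
$\Omega_v$, the second term of \eqref{split} thus has norm at most
$\omega_n(C+\oP)$.
\cqfd

\noindent{\bf Proof of Proposition \ref{lin}(ii).}
Let $V_n$ be a maximal $n^{-4}$-separated subset of $B_n$. Then
$|V_n|\le Cn^{4k}$, so part (i) applies by \eqref{log}. It suffices to show
that, with probability tending to one,
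$\|\Delta_n(w)-\Delta_n(v)\|\le Cn^{-1/2}$ whenever $v\in V_n$ and
$\|w-v\|\le n^{-4}$.

For $v\in V_n$, call $i$ \emph{exceptional} if $\rho_v(X_i)$ is within $n^{-3}$
of $0$, of $\pi$, or of some $\rho_v(X_j)$ with $j\ne i$. Call it \emph{late} if
the same holds with $j<i$. Given $X_1,\dots,X_{i-1}$, the index $i$ is late with
probability at most $Cn^{-2}$. The probability that some $v\in V_n$ has more
than $4k$ late indices is therefore at most
$|V_n|\,(n\cdot Cn^{-2})^{4k+1}\to0$.

An exceptional index that is not late has its distance within $n^{-3}$ of that
of a late index. Each late index accounts for at most two of these, since the
distances of indices that are not late are more than $n^{-3}$ apart. So, with
probability tending to one, no $v\in V_n$ has more than $12k$ exceptional
indices. By \eqref{geo}, on passing from $v$ to $w$ every other observation
keeps its rank, and its sign moves by at most $C/n$. The required bound follows.
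\cqfd

\noindent{\bf Proof of Proposition \ref{counter}.}
Represent points of the circle by angles, with $\theta=0$. Then $\Delta_n(v)$ is
a scalar $D_K(v)$ times the positive unit tangent at $v$. For nonrandom $v$,
almost surely,
\[
D_K(v)=n^{-1/2}\sum_{r=1}^nK\Big(\frac r{n+1}\Big)s_r(v),
\]
where $s_r(v)=\pm1$ indicates on which side of $v$ the observation of rank $r$
lies.

\smallskip
\emph{(a) Decorrelation.} Fix $t_1<t_2$ and put $v=t_1n^{-1/2}$,
$w=t_2n^{-1/2}$ and $\varepsilon=w-v$. We claim that
$Q_n:=n^{-1}\sum_rs_r(v)s_r(w)=\oP$.

Fix an integer $L$. Let $\Omega$ be the event that every arc of length
$2\varepsilon$ contains at least $L$ observations. Then $\PP(\Omega)\to1$, since
each such arc contains one of $O(n^{1/2})$ fixed arcs whose binomial counts have
means of order $n^{1/2}$. Consider an observation whose distance to $v$ lies in
$(\varepsilon,\pi-\varepsilon)$. When the centre moves from $v$ to $w$, the set
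of points closer to the centre than this observation gains or loses an arc of
length $2\varepsilon$. On $\Omega$, its rank therefore changes by at least $L$.

Cut the ranks into blocks of $L$ consecutive integers, discarding fewer than
$L$. Call a block $I$ \emph{regular} if all observations with $v$-rank in $I$
have their distance to $v$ in $(\varepsilon,\pi-\varepsilon)$. The expected
number of other blocks is $O(n^{1/2})$. Fix $I$, and condition on all distances
to $v$ and on the $s_r(v)$ with $r\notin I$. This fixes $n-L$ observations; let
$y_1,\dots,y_{n-L}$ be their signs at $w$, in the order of their $w$-ranks. The
$s_r(v)$ with $r\in I$ remain independent. Their means are uniformly $o(1)$,
because the density is even, continuous and positive.

If $\Omega$ holds and $I$ is regular, no observation has both its ranks in $I$.
Then, for some $h\in\{0,\dots,L\}$, we have $s_r(w)=y_{r-h}$ for all $r\in I$.
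For each $h$ for which these terms are defined, and for large $n$, Hoeffding's
inequality bounds the conditional probability of
$|\sum_{r\in I}s_r(v)y_{r-h}|>2L^{2/3}$ by $2\exp(-L^{1/3}/2)$. Hence
\[
\limsup_n\E|Q_n|\le2L^{-1/3}+2(L+1)\exp(-L^{1/3}/2).
\]
Letting $L\to\infty$ proves the claim.

Now let $\eta_1,\dots,\eta_n$ be independent fair signs, independent of the
sample, and put $W_n(t):=n^{-1/2}\sum_r\eta_rs_r(tn^{-1/2})$. By the claim and
the central limit theorem, applied conditionally on the sample, the values of
$W_n$ at finitely many distinct points converge jointly to \emph{independent}
standard normal variables.

\smallskip
\emph{(b) Construction of $K$.} Start with $K_0=1$ and $n_0=1$. Given a
Lipschitz function $K_{j-1}$ and an integer $n_{j-1}$, put
$a_j:=4^{-j}/n_{j-1}$ and cut $[-j,j]$ into intervals of length $1/j$. By
Proposition~\ref{lin}(ii),
\[
\sup_{|t|\le j}|D_{K_{j-1}}(tn^{-1/2})|=O_{\rm P}(1).
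\]
Choose sufficiently many points in each interval, and then $n=n_j>n_{j-1}$
sufficiently large. By (a), with probability at least $1-1/j$, the function
$D_{K_{j-1}}(tn^{-1/2})+a_jW_n(t)$ is above $1$ at one chosen point and below
$-1$ at another, in every interval. By Fubini's theorem we can fix the $\eta_r$
so that this remains true. Let $\Lambda_j$ be Lipschitz, with
$|\Lambda_j|\le1$ and $\Lambda_j(r/(n_j+1))=\eta_r$, and put
$K_j:=K_{j-1}+a_j\Lambda_j$.

The uniform limit $K$ of the $K_j$ is continuous and at least $2/3$. Also
$|K-K_j|\le1/(3n_j)$, so $|D_K-D_{K_j}|<1$ when $n=n_j$. For this sample size,
with probability at least $1-1/j$, the function $t\mapsto D_K(tn^{-1/2})$ takes
both signs in every one of the intervals.

\smallskip
\emph{(c) Conclusion.} Let $n=n_j\to\infty$. By Assumption C(i), with
probability tending to one, $D_K$ takes both signs within distance
$2j^{-1}n^{-1/2}$ on each side of $\hat\theta$. If $\hat\Delta\ne0$, then
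$\hat\theta(\beta)$ moves monotonically from $\hat\theta$ through a quarter
circle, and $\hat\Delta'\Delta_n(\hat\theta(\beta))$ has the sign of
$D_K(\hat\theta)D_K(\hat\theta(\beta))$. The search therefore stops within that
distance. If $\hat\Delta=0$, then $\hat\theta(\beta)$ does not move at all. In
both cases $n^{1/2}(\hat\theta(\hat\beta)-\hat\theta)=\oP$ along $(n_j)$.

By Assumption C, the law of $n^{1/2}(\hat\theta-\theta)$ has, for large $n$, an
atom in a fixed ball with mass bounded away from zero. Every weak limit along
$(n_j)$ thus has an atom, whereas the normal law of Proposition~\ref{main}(i)
has none.
\cqfd

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Cassart, D., Hallin, M. and Paindaveine, D. (2010). On the estimation of
cross-information quantities in rank-based inference. \emph{IMS Collections}
{\bf 7}, 35--45.
\item Godambe, V. P. (1960). An optimum property of regular maximum likelihood
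estimation. \emph{Ann. Math. Statist.} {\bf 31}, 1208--1211.
\item H\'ajek, J. (1972). Local asymptotic minimax and admissibility in
estimation. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} {\bf 1},
175--194.
\item H\'ajek, J. and \v Sid\'ak, Z. (1967). \emph{Theory of Rank Tests}.
Academic Press.
\item Hallin, M., Oja, H. and Paindaveine, D. (2006). Semiparametrically
efficient rank-based inference for shape II. Optimal $R$-estimation of shape.
\emph{Ann. Statist.} {\bf 34}, 2757--2789.
\item Hallin, M., Paindaveine, D. and Verdebout, T. (2010). Optimal rank-based
testing for principal components. \emph{Ann. Statist.} {\bf 38}, 3245--3299.
\item Hallin, M., van den Akker, R. and Werker, B. J. M. (2015). On quadratic
expansions of log-likelihoods and a general asymptotic linearity result. In
\emph{Mathematical Statistics and Limit Theorems}. Springer.
\item Jure\v ckov\'a, J. (1969). Asymptotic linearity of a rank statistic in
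regression parameter. \emph{Ann. Math. Statist.} {\bf 40}, 1889--1900.
\item Koul, H. L. (2002). \emph{Weighted Empirical Processes in Dynamic
Nonlinear Models}, 2nd ed. Springer.
\item Ley, C., Swan, Y., Thiam, B. and Verdebout, T. (2013). Optimal
$R$-estimation of a spherical location. \emph{Statist. Sinica} {\bf 23}.
Numbering as in arXiv:1109.4962.
\item Ley, C., Swan, Y. and Verdebout, T. (2017). Efficient ANOVA for
directional data. \emph{Ann. Inst. Statist. Math.} {\bf 69}, 39--62.
arXiv:1205.4259.
\item Neeman, T. and Chang, T. (2001). Rank score statistics for spherical data.
\emph{Contemp. Math.} {\bf 287}, 241--254.
\item Paindaveine, D. and Verdebout, T. (2015). Optimal rank-based tests for the
location parameter of a rotationally symmetric distribution on the hypersphere.
In \emph{Mathematical Statistics and Limit Theorems}, 249--270. Springer.
\item Tsai, M.-T. and Sen, P. K. (2007). Locally best rotation-invariant rank
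tests for modal location. \emph{J. Multivariate Anal.} {\bf 98}, 1160--1179.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.
\item Watson, G. S. (1983). \emph{Statistics on Spheres}. Wiley.
\end{list}

\end{document}
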